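# A short proof of a corrected integrability criterion for Compound Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Riva Palacio and Leisen (2017) state necessary and sufficient conditions for a compound random measure (CoRM) to have well defined marginals. We show that their equivalence is false in both directions, so it cannot be proved as stated. We prove a corrected criterion, for arbitrary scores and directing Lévy measures, from one elementary identity. We also recover the valid parts of the original theorem and determine exactly for which scores the original equivalence holds.

## 1 Introduction

Bayesian non-parametric models for grouped data call for dependent random measures, see MacEachern (1999). Many are built from the *completely random measures* (CRMs) of Kingman (1967), often through the normalization studied by Regazzini, Lijoi and Prünster (2003). The *compound random measures* of Griffin and Leisen (2017) create dependence by multiplying each jump of a single CRM by a random vector of scores. Todeschini, Miscouridou and Caron (2017) use them for random graphs, and Camerlenghi, Corradin and Ongaro (2024) for nested priors.

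The rescaled jumps need not be summable. Riva Palacio and Leisen (2017), henceforth RPL, give a criterion for summability as their Theorem 1; all our references are to the arXiv text. Riva Palacio and Leisen (2019, Theorem 5) later showed that finite score means are sufficient.

The question also belongs to the theory of $\Upsilon$-transformations, since a CoRM marginal is such a transform of the directing measure. Their domains are studied by Sato (2007, Section 9), Barndorff-Nielsen, Rosiński and Thorbjørnsen (2008), and Barndorff-Nielsen, Pérez-Abreu and Thorbjørnsen (2013). There, for Lévy measures on $\mathbb R^d$, a second moment condition characterizes the transforms defined on all Lévy measures. We recall the 2008 paper as also containing the first moment analogue for subordinators, and we claim no priority for the finite mean criterion below. Our tools, the layer-cake formula and test measures made of weighted atoms, are standard.

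This note corrects the theorem of RPL and simplifies its proof. Their argument splits an integral into four pieces and, in the multivariate case, partitions the orthant into cones. Ours needs one application of Tonelli's theorem and, in the multivariate case, one pointwise inequality. No result from the papers above is used.

Section 2 fixes notation. Section 3 contains the criterion and two counterexamples. Section 4 describes when the original conditions can still be used, and Section 5 concludes. All proofs are in Section 6.

## 2 Preliminaries

Let $\mathbb X$ be a Polish space and $\mathbb R^+=(0,\infty)$. A measure $\nu$ on $\mathbb R^+\times\mathbb X$ is a *Lévy intensity* if

$$\int_{\mathbb R^+\times X}\min\{1,s\}\,\nu(\mathrm ds,\mathrm dx)<\infty \tag{1}$$

for all bounded Borel sets $X$. For a measure $\tilde\nu_d$ on $(\mathbb R^+)^d\times\mathbb X$ the corresponding requirement is

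$$\int_{(\mathbb R^+)^d\times X}\min\{1,\|\boldsymbol s\|\}\,\tilde\nu_d(\mathrm d\boldsymbol s,\mathrm dx)<\infty. \tag{2}$$

**Definition 1.** Let $\nu^\star$ be a Lévy intensity, the *directing measure*. Let $\boldsymbol S=(S_1,\dots,S_d)$ be a random vector in $(\mathbb R^+)^d$ with law $H$, the *score distribution*. Define $\tilde\nu_d$ by

$$\int f\,\mathrm d\tilde\nu_d=\int \mathbb E[f(z\boldsymbol S,x)]\,\nu^\star(\mathrm dz,\mathrm dx),\qquad f\ge0 \text{ measurable}. \tag{3}$$

If (2) holds for all bounded $X$, the vector of CRMs with intensity $\tilde\nu_d$ is called a *CoRM*.

This is the measure in equation (4) of RPL. It need not be homogeneous, and $H$ need not have a density. We write $\nu_j$ for the $j$-th marginal of $\tilde\nu_d$, and $H_j$ for the distribution function of $S_j$.

From now on, fix a non-empty bounded Borel set $X$ and put

$$\nu^\star_X(\mathrm dz)=\nu^\star(\mathrm dz,X),\qquad M(y)=\int_{(0,y]}z\,\nu_X^\star(\mathrm dz).$$

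By (1), $\nu^\star_X$ is $\sigma$-finite and $M$ is finite. Every measure $\rho$ on $\mathbb R^+$ that integrates $\min\{1,z\}$ occurs as $\nu_X^\star$: take $\nu^\star=\rho\otimes\alpha$ with $\alpha$ a probability measure on $X$. By (3), the integral in (1) for $\nu_j$ is

$$I_j=\int_{\mathbb R^+}\mathbb E[\min\{1,zS_j\}]\,\nu_X^\star(\mathrm dz). \tag{4}$$

## 3 Integrability conditions

Theorem 1 of RPL makes two assertions. The first is that $I_j<\infty$ if and only if

$$\int_{(0,1)}\mathbb P[S_j\ge 1/z]\,\nu_X^\star(\mathrm dz)<\infty \tag{A}$$

and

$$\int_{[1,\infty)}z\,\mathbb P[S_j\le 1/z]\,\nu_X^\star(\mathrm dz)<\infty. \tag{B}$$

The second is that (A) and (B) hold for every directing measure provided that

$$1-H_j(1/z)\le z\quad\text{for all } z\in(0,\epsilon),\text{ for some }\epsilon>0, \tag{C}$$

and

$$\lim_{z\to\infty}zH_j(1/z)<\infty. \tag{D}$$

The second assertion is true, but the first is not. On $\{z<1/S_j\}$ the integrand $\min\{1,zS_j\}$ equals $zS_j$, whereas display (19) of RPL has $z$. We therefore address:

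1. the existence of each marginal intensity, in Theorem 1 and Corollary 1;
2. the existence of the joint intensity, in Theorem 2.

**Theorem 1.** *For any score distribution and any directing measure, $\nu_j$ satisfies (1) on $X$ if and only if*

$$\int_1^\infty \mathbb P[S_j>t]\,M(1/t)\,\mathrm dt<\infty. \tag{5}$$

*Moreover, (5) holds for every directing measure if and only if $\mathbb E[S_j]<\infty$.*

Thus only the large scores and the small directing jumps matter, and they enter as separate factors. The next statement collects the valid parts of the original theorem.

**Corollary 1.** *If $\nu_j$ satisfies (1) on $X$, then (A) holds. Furthermore, for every directing measure, (C) implies (A) and (D) implies (B).*

Passing to the whole vector requires no further condition.

**Theorem 2.** *The measure $\tilde\nu_d$ satisfies (2) on $X$ if and only if (5) holds for $j=1,\dots,d$. In particular, $H$ defines a CoRM with every directing measure if and only if all its marginal means are finite.*

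Two examples show that the correction cannot be avoided.

**Example 1: Beta scores, and (B) is not necessary.**
Take the stable measure $\nu_X^\star(\mathrm dz)=\sigma z^{-1-\sigma}\mathrm dz$ with $0<\sigma<1$. Then $M(1/t)=\frac{\sigma}{1-\sigma}t^{\sigma-1}$, so (5) says that $\mathbb E[S_j^\sigma]<\infty$.

Let $S_j$ be $\mathrm{Beta}(a,1)$ with $a+\sigma<1$. Since $S_j\le1$, (4) shows directly that $I_j<\infty$. However, the integral in (B) is

$$\sigma\int_1^\infty z^{-a-\sigma}\,\mathrm dz=\infty.$$

More generally, Beta and Gamma scores have finite means, so they define a CoRM for all parameter values and all directing measures. The restrictions in Examples 1 and 2 of RPL can be dropped.

**Example 2: Pareto scores, and (A)–(D) are not sufficient.**
Let $S_j$ have density $1/(2s^2)$ on $(1/2,\infty)$, so that $\mathbb P[S_j>t]=1/(2t)$ for $t\ge1/2$. Take

$$\nu_X^\star(\mathrm dz)=\frac{\mathbf 1_{\{0<z<1\}}}{z^2\log^2(e/z)}\,\mathrm dz .$$

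Then $M(y)=1/\log(e/y)$ for $y\le1$. In particular $M(1)=1$, so this is a legitimate directing measure. Conditions (C) and (D) hold, and the integrals in (A) and (B) equal $1/2$ and $0$. Nevertheless, the integral in (5) is

$$\int_1^\infty\frac{\mathrm dt}{2t(1+\log t)}=\infty.$$

With $d$ independent such scores (2) fails as well. Hence Theorem 2 of RPL, which deduces (2) from (A) and (B), also needs the correction.

## 4 Other properties

Conditions (A) and (B) remain usable under extra assumptions on either the score or the directing measure.

### 4.1 Scores for which the original criterion holds

The following result gives the exact class of scores for which the statement of RPL is true.

**Theorem 3.** *Fix $H_j$. The equivalence "$I_j<\infty$ if and only if (A) and (B) hold" is valid for every directing measure if and only if there is a constant $c$ such that, for all $t\ge1$,*

$$tH_j(1/t)\le c\qquad\text{and}\qquad \mathbb E[\min\{S_j,t\}]\le c\,\bigl(1+t\,\mathbb P[S_j\ge t]\bigr). \tag{6}$$

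Example 1 violates the first inequality, and Example 2 violates the second.

### 4.2 Regularly varying directing measures

Let $\nu^\star=\rho^\star\otimes\alpha$ with $0<\alpha(X)<\infty$, and let $U(y)=\rho^\star((y,\infty))$. Then $\nu_j=\rho_j\otimes\alpha$, where $\rho_j$ has tail $U_j(y)=\mathbb E[U(y/S_j)]$.

**Definition 2.** A tail $U$ is *regularly varying with index* $\sigma\in[0,1)$ if it is positive near $0$ and $U(ay)/U(y)\to a^{-\sigma}$ as $y\to0$, for every $a>0$.

**Theorem 4.** *Let $U$ be regularly varying with index $\sigma\in[0,1)$. Then $I_j<\infty$ if and only if (A) holds. In that case $U_j$ is regularly varying with index $\sigma$.*

So Theorem 3 of RPL, on the regular variation of the marginals, survives the correction and does not need (B).

## 5 Conclusions

The existence of a CoRM is decided by the one-dimensional integrals (5), which replace conditions (A) and (B). The original criterion holds for all directing measures exactly when the score satisfies (6). For regularly varying directing measures, (A) alone is necessary and sufficient.

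## 6 Supplementary Material: Proofs

### Proof of Theorem 1

For $s,z>0$ we have $\min\{1,zs\}=z\int_0^\infty \mathbf 1_{\{t<s\}}\mathbf 1_{\{z\le 1/t\}}\,\mathrm dt$. Inserting this in (4), Tonelli's theorem gives

$$I_j=\int_0^\infty\mathbb P[S_j>t]\,M(1/t)\,\mathrm dt .$$

The range $t<1$ contributes at most $\int_0^1M(1/t)\,\mathrm dt$. By the same identity with $s=1$, this equals $\int\min\{1,z\}\,\nu_X^\star(\mathrm dz)<\infty$. Hence $I_j<\infty$ is equivalent to (5).

For the second statement, the integral in (5) is at most $M(1)\,\mathbb E[S_j]$. Conversely, if $\mathbb E[S_j]=\infty$, choose $t_n>1$ with $\int_1^{t_n}\mathbb P[S_j>t]\,\mathrm dt\ge2^n$, and set $\nu_X^\star=\sum_{n\ge1}2^{-n}t_n\delta_{1/t_n}$. This measure is admissible because $\int z\,\nu_X^\star(\mathrm dz)=1$. It has $M(1/t)=\sum_n2^{-n}\mathbf 1_{\{t\le t_n\}}$, and each term contributes at least $1$ to the integral in (5), which therefore diverges. $\square$

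### Proof of Corollary 1

The first claim follows from (4) and $\mathbb P[S_j\ge1/z]\le\mathbb E[\min\{1,zS_j\}]$.

Under (C), $\mathbb P[S_j\ge1/z]\le 1-H_j(1/(2z))\le2z$ for $z<\epsilon/2$, so the integrand in (A) is $O(z)$ on $(0,1)$. Under (D), the integrand in (B) is bounded on $[1,\infty)$. Both are therefore integrable, by (1) for $\nu^\star$. $\square$

### Proof of Theorem 2

Integrate

$$\min\{1,s_j\}\le\min\{1,\|\boldsymbol s\|\}\le\sum_{k=1}^d\min\{1,s_k\}$$

against $\tilde\nu_d$ over $(\mathbb R^+)^d\times X$. This shows that (2) holds exactly when every $I_j$ is finite. Now apply Theorem 1. $\square$

### Proof of Theorem 3

Put $g(z)=z+\mathbb P[S_j\ge1/z]$. With $t=1/z$, the second inequality in (6) reads

$$\mathbb E[\min\{1,zS_j\}]\le c\,g(z),\qquad 0<z\le1. \tag{7}$$

Suppose that (6) holds. Its first inequality makes (B) automatic. By (4) and (7), condition (A) gives

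$$I_j\le c\int_{(0,1)}g\,\mathrm d\nu_X^\star+\nu_X^\star([1,\infty))<\infty.$$

The reverse implication is in Corollary 1.

If no constant works in the first inequality, choose $z_n\ge1$ with $z_nH_j(1/z_n)\ge2^n$, and take $\nu_X^\star=\sum_{n\ge1}2^{-n}\delta_{z_n}$. Then $I_j\le1$, but (B) fails.

If no constant works in (7), choose $z_n\in(0,1)$ with $\mathbb E[\min\{1,z_nS_j\}]\ge2^ng(z_n)$, and take $\nu_X^\star=\sum_{n\ge1}2^{-n}g(z_n)^{-1}\delta_{z_n}$. Since $\int g\,\mathrm d\nu_X^\star=1$, this measure is admissible and satisfies (A). It satisfies (B) because it lives on $(0,1)$. But $I_j=\infty$ by (4). $\square$

### Proof of Theorem 4

Necessity of (A) is in Corollary 1. For sufficiency, fix $q\in(2^\sigma,2)$ and $y_0>0$ such that $U(y/2)\le qU(y)$ for $y\le y_0$. Summing over dyadic intervals gives

$$\int_0^yU(u)\,\mathrm du\le yU(y)\sum_{k\ge1}(q/2)^k,\qquad y\le y_0 .$$

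The function

$$\phi(s)=\int\min\{1,zs\}\,\rho^\star(\mathrm dz)=s\int_0^{1/s}U(u)\,\mathrm du$$

is finite and non-decreasing. Hence $\phi(s)\le\phi(1/y_0)+c\,U(1/s)$ for all $s>0$, with $c=q/(2-q)$. Under (A),

$$\mathbb E[U(1/S_j)]=\int\mathbb P[S_j>1/z]\,\rho^\star(\mathrm dz)<\infty,$$

and so $I_j=\alpha(X)\,\mathbb E[\phi(S_j)]<\infty$. In particular, $U_j$ is finite on $\mathbb R^+$.

The rest condenses the argument of RPL for their Theorem 3. Fix $a,\varepsilon>0$. Since $U$ is regularly varying at $0$ and bounded away from the origin, there is a constant $K$ such that

$$|U(ay)-a^{-\sigma}U(y)|\le\varepsilon U(y)+K\qquad\text{for all }y>0.$$

Replacing $y$ by $y/S_j$ and taking expectations gives the same inequality for $U_j$. By monotone convergence, $U_j(0+)=U(0+)>0$.

If this limit is infinite, divide by $U_j(y)$, let $y\to0$ and then let $\varepsilon\to0$, to obtain $U_j(ay)/U_j(y)\to a^{-\sigma}$. If it is finite, then $U(ay)/U(y)$ and $U_j(ay)/U_j(y)$ both tend to $1$. In that case $\sigma=0$, and the claim holds again. $\square$
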